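# Random Quadratic Forms with Arbitrary Dependence: Restricted Isometry Costs One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted isometry and restricted eigenvalue conditions are uniform bounds on sums of squares, and are usually proved for independent data. We determine what is lost when the law of each observation may depend on the past in any way. Let $\tau$ be the sequential Gaussian complexity of the linear functions involved, and let $b$ bound their values. We show that order $\eta^{-2}\tau^2\log^2(eb)$ arbitrarily dependent rows give a restricted isometry with distortion $\eta$, while order $\eta^{-2}\tau^2\log(eb)$ independent rows suffice. The extra logarithm is necessary. The main tool is a dimension-free contraction principle for smooth functions of martingale processes. For bounded classes it has no logarithmic factor, which answers a question of Rakhlin, Sridharan and Tewari for all maps with a Lipschitz derivative.

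## 1 Introduction

Much of high-dimensional estimation rests on one fact: for a random matrix $X$ with $n$ rows, $\|X\theta\|_2^2$ is close to its mean uniformly over a set $\Theta$. The Restricted Isometry Property (RIP) is the best known instance. In bandits, active learning and time series, however, the law of each row is determined by earlier rows.

Banerjee, Gu, Sivakumar and Wu [3] asked whether such bounds keep their order under dependence. Building on [11], they studied sub-Gaussian variables that are independent given a latent process. That assumption excludes most feedback, and the sub-Gaussian condition excludes designs such as sampled Fourier rows.

For independent bounded rows, the logarithmic factors are well studied. Uniformly convex sets are treated in [8]. For $s$-sparse vectors in $\mathbb R^p$, the count $s\log^2 s\log p$ of Haviv and Regev [9] was recently reduced to $s\log s\log(p/s)$ for flat orthogonal transforms by Burstein, Iosevich and Krause [6].

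For arbitrary dependence, the general tool is sequential complexity [14]. Passing from linear to quadratic forms requires a contraction inequality. The one in [14] loses a factor $\log^{3/2}n$, and its authors asked whether this can be removed. Block, Dagan and Rakhlin [5] removed it under a growth condition on the class. Both results scale with the largest value of the functions, whereas RIP calls for their root mean square.

This paper makes three contributions.

1. **Contraction.** Smooth maps cost only a constant on every bounded class, in every output dimension. An empirical moment of any order above two can replace the uniform bound (Theorem 1).
2. **Large deviations.** With only second moments and a uniform bound $b$, arbitrary dependence multiplies the RIP sample bound by $\log(eb)$ (Theorem 2).
3. **Sharpness.** This factor is real. On one fixed set of vectors and rows, every normalized independent design is a near isometry at a sample size where an adaptive design still annihilates one of the vectors (Theorem 3).

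The upper bound chains in mutual information, as in [2], but expands the nonlinearity to first order at each scale. The linear parts are then bounded without chaining, and the remainders are summable. Our approximations come from an online forecaster of the relaxation type [13]. It is corrected at random times, as are the fractional covers of [1, 5]. For independent data, one forecaster serves all scales, an idea due to [6]. The lower bound encodes coarse information in fine values, a device reminiscent of [4].

**Notation.** The Euclidean norm is $|\cdot|$, and $c$ is an absolute constant that may change between occurrences. For a random sequence $Y=(Y_1,\dots,Y_n)$, let $\|Y\|_q=(\frac1n\sum_t\mathbb E|Y_t|^q)^{1/q}$. Mutual information is denoted by $I$.

## 2 Setup and Preliminaries

Let $\mathcal F$ be a class of maps $\mathcal X\to\mathbb R^d$. To avoid measurability questions we take $\mathcal F$ and $\mathcal X$ finite. No constant depends on their sizes or on $d$, so compact sets of rows and parameters follow by approximation.

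Let $\xi_1,\dots,\xi_n\in\mathcal X$ be adapted to any filtration $(\mathcal H_t)$, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. We study
$$C_{\mathcal F}(\xi)=\max_{f\in\mathcal F}\Big|\sum_{t=1}^n\big(|f(\xi_t)|^2-\mathbb E_{t-1}|f(\xi_t)|^2\big)\Big|$$
under two assumptions:

- **(D-1)** $|f(x)|\le b$ for all $f$ and $x$.
- **(D-2)** $\sum_t\mathbb E_{t-1}|f(\xi_t)|^2\le n\sigma^2$ almost surely, for all $f$.

The choice $f(x)=Ax$ gives quadratic forms indexed by matrices. The choice $f(x)=\langle x,\theta\rangle$ gives $\|X\theta\|_2^2$. The rows need not be centered.

Conditional centering is needed even in the model of [3]. Multiply $n$ independent signs by a single latent fair coin in $\{0,1\}$. The sum of their squares then always differs from its unconditional mean by $n/2$.

**Definition 1.** Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. Set
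$$G_n=\sup\ \mathbb E\max_{f\in\mathcal F}\sum_{t=1}^n\langle g_t,f(x_t)\rangle,\qquad \tau=G_n/\sqrt n,$$
where the supremum is over all choices of $x_t$ as a function of $g_1,\dots,g_{t-1}$. For $d=1$, replacing the $g_t$ by fair signs defines the sequential Rademacher complexity $R_n(\mathcal F)$.

**Proposition 1.** *If $d=1$, then $G_n\le5R_n(\mathcal F)$.*

*Proof.* By convexity and backward induction, the value does not decrease when $g_t$ is replaced by $\operatorname{sign}(g_t)w_t$, where $w_t=\lceil|g_t|\rceil$. Realize this variable as the exit point of a simple random walk from $(-w_t,w_t)$, repeating the input $x_t$ during the walk.

The expected total number of steps is $n\mathbb Ew_1^2\le4n$. Cut the steps into blocks of length $n$. By optional stopping, each block that is started contributes at most $R_n$ in conditional expectation. On average at most five blocks are started. ∎

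## 3 Main Results

### 3.1 The Main Result: Warm-up

Symmetrization will reduce the problem to the following *tree model*. The vector $\epsilon\in\{\pm1\}^n$ has an arbitrary law. Each $x_t$ is a function of $\epsilon_{<t}$, and $f\in\mathcal F$ is a function of all of $\epsilon$. The model is *fixed* if the $x_t$ are constants.

Put $Y_t=f(x_t)$. For $\phi:\mathbb R^d\to\mathbb R$ with a 1-Lipschitz gradient, we want to bound
$$S(\phi)=\sum_t\mathbb E\big[(\epsilon_t-\mathbb E[\epsilon_t\mid\epsilon_{<t}])\,\phi(Y_t)\big].$$

We may assume $G_n>0$, since otherwise $\mathcal F$ is a singleton and $S(\phi)=0$. Define scales $\delta_j=6\cdot2^jG_n/n$ and fix a radius $r>\delta_0$. Let $J$ be the least index with $\delta_J\ge\max(b,r)$, and put
$$\lambda_j=\min(\delta_j,r^2/\delta_j),\qquad \ell_j=\log(e+\delta_j/r).$$

The first lemma says that a little information about $\epsilon$ makes $Y$ predictable at each scale. It is proved in Appendix A.

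**Lemma 1.** *There are random records $W_0,\dots,W_{J-1}$ with the following properties. Let $\mathcal G^j_t=\sigma(W_j,\dots,W_{J-1},\epsilon_{\le t})$.*

*(i) There are bounded $\mathcal G^j_{t-1}$-measurable vectors $\mu^j_t$ such that $e^j=(|Y-\mu^j|-\delta_j)_+$ satisfies $\|e^j\|_4\le3\lambda_j$.*

*(ii) There are numbers $\pi_j\le c$ such that*
$$I_j:=I(\epsilon;W_j\mid W_{j+1},\dots,W_{J-1})\le c\,\tau^2\delta_j^{-2}\ell_j\pi_j .$$

*(iii) In a fixed model, one can also arrange $\sum_{j:\,\delta_j\ge r}\pi_j\le c$.*

Set $\mathcal G^J_t=\sigma(\epsilon_{\le t})$, $\mu^J=0$ and $e^J=0$. Threshold the predictions by $\nu^j=\mu^j\mathbf 1\{|\mu^j|>2\delta_j\}$. Define
$$\beta^j_t=\mathbb E[\epsilon_t\mid\mathcal G^j_{t-1}],\qquad \beta^{-1}=\epsilon,\qquad \Delta^j=\beta^{j-1}-\beta^j\quad(0\le j\le J).$$
Then $\sum_j\Delta^j=\epsilon-\beta^J$ and $\mathbb E[\Delta^j_t\mid\mathcal G^j_{t-1}]=0$.

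Expand $\phi$ at $\nu^j$:
$$\phi(Y)=\phi(\nu^j)+\langle a^j,Y-\nu^j\rangle+\rho^j,\qquad a^j=\nabla\phi(\nu^j),\qquad|\rho^j|\le\tfrac12|Y-\nu^j|^2 .$$
Predictable terms are orthogonal to $\Delta^j$. If $a^J=0$, summation by parts in $j$ therefore gives $S(\phi)=S_{\rm lin}+S_{\rm rem}$, where
$$S_{\rm lin}=\sum_{j<J}\sum_t\mathbb E\,(\epsilon_t-\beta^j_t)\langle a^j_t-a^{j+1}_t,Y_t\rangle,\qquad S_{\rm rem}=\sum_{j\le J}\sum_t\mathbb E\,\Delta^j_t\rho^j_t. \tag{1}$$

Both terms will be controlled by
$$A_j=\delta_j^{-1}\big\|\min(|Y|,\delta_j)^2\big\|_2+\lambda_j .$$
Note that $A_{j+1}\le2A_j$.

### 3.2 The Linear Term

The linear term needs no chaining, because of the following lemma, also proved in Appendix A.

**Lemma 2.** *In any filtration, let $x_t\in\mathcal X$ and bounded $a_t\in\mathbb R^d$ be predictable. Let $\zeta_t\in[-2,2]$ be martingale differences. Then every random $f\in\mathcal F$ satisfies*
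$$\sum_t\mathbb E\,\zeta_t\langle a_t,f(x_t)\rangle\le30\,G_n\|a\|_2 .$$

To apply it, we first note that
$$|Y-\nu^j|\le3\min(|Y|,\delta_j)+2e^j. \tag{2}$$
Indeed, if $\nu^j=0$, then $|Y|\le3\delta_j+e^j$. Otherwise $|Y-\nu^j|\le\delta_j+e^j$ and $\delta_j\le|Y|+e^j$.

Next, where $|Y|\le\delta_j/2$, we have $|\nu^i|\le4e^i$ for $i=j,j+1$. This holds because $\nu^i\ne0$ forces $e^i\ge|\mu^i|-\frac32\delta_i\ge|\mu^i|/4$. Using (2) on the complement gives
$$|\nu^j-\nu^{j+1}|\le9\delta_j\mathbf 1\{|Y|>\delta_j/2\}+4e^j+4e^{j+1}.$$
Thus $\|a^j-a^{j+1}\|_2\le cA_j$. Applying Lemma 2 in each filtration $\mathcal G^j$ yields
$$S_{\rm lin}\le c\,G_n\sum_{j<J}A_j. \tag{3}$$

### 3.3 The Remainder Term

By (2) and Lemma 1(i), $\|\rho^j\|_2\le c\,\delta_jA_j$. The chain rule and Pinsker's inequality give
$$I_j=\sum_tI(\epsilon_t;W_j\mid\mathcal G^{j+1}_{t-1})\ge\tfrac n2\|\Delta^{j+1}\|_2^2 .$$
At the finest scale, $\|\Delta^0\|_2\le1$ and $n\delta_0=6G_n$. Cauchy–Schwarz and Lemma 1(ii) now give
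$$S_{\rm rem}\le c\,G_n\sum_{j<J}\big(1+\sqrt{\ell_j\pi_j}\big)A_j. \tag{4}$$

### 3.4 The Main Result

**Theorem 1 (Smooth contraction).** *Consider a tree model. Let $\nabla\phi$ be 1-Lipschitz and let $r>0$. In (a) and (b), assume also $\phi(0)=0$ and $\nabla\phi(0)=0$.*

*(a) If $\|Y\|_2\le r$, then $S(\phi)\le c\,G_nr\log(e+b/r)$. In a fixed model, the logarithm can be replaced by its square root.*

*(b) If $\|Y\|_q\le r$ for some $2<q\le3$, then $S(\phi)\le c\,G_nr/(q-2)$.*

*(c) If $|\phi|\le r^2$ everywhere, then $S(\phi)\le c\,G_nr$.*

*Proof.* If $r\le\delta_0$, then $S(\phi)\le2nr^2\le12G_nr$ in every case. Otherwise we use (3) and (4). The scales with $\delta_j<r$ have $A_j\le2\delta_j$ and $\ell_j\le2$, so they contribute at most $cG_nr$. In (a) and (b), sums run over the remaining scales.

(a) Put $L=\log(e+b/r)$. At most $cL$ scales remain, and each has $\ell_j\le L$. Since $\sum_j\delta_j^{-2}\min(y,\delta_j)^4\le cy^2$ for $y\ge0$, we have $\sum_jA_j^2\le cr^2$. Hence
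$$\sum_j\big(1+\sqrt{\ell_j\pi_j}\big)A_j\le c\,r\sqrt L\,\Big(1+\sum_j\pi_j\Big)^{1/2}.$$
The last sum is at most $cL$ in general, and at most $c$ in a fixed model.

(b) Since $\sum_j\delta_j^{q-4}\min(y,\delta_j)^4\le cy^q$, we have $\sum_j(\delta_j/r)^{q-2}A_j^2\le cr^2$. Also $\sum_j\ell_j(\delta_j/r)^{2-q}\le c(q-2)^{-2}$. Apply Cauchy–Schwarz.

(c) We have $|\nabla\phi|\le2r$, because $\phi(y+\nabla\phi(y))\ge\phi(y)+\frac12|\nabla\phi(y)|^2$. At scales with $\delta_j\ge r$, replace the expansion by $a^j=0$ and $\rho^j=\phi(Y)$. Then (1) still holds, and (3) and (4) hold with $\lambda_j$ in place of $A_j$. Finally, $\sum_j\sqrt{\ell_j}\lambda_j\le cr$. ∎

**Theorem 2 (Quadratic forms with arbitrary dependence).** *Assume (D-1) and (D-2). For $u>0$, put*
$$\Lambda=\tau\log(e+b/\sigma)+b\sqrt u .$$
*Then*
$$\mathbb P\Big(C_{\mathcal F}(\xi)>c\,(\sigma\sqrt n\,\Lambda+\Lambda^2)\Big)\le2e^{-u}.$$
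*If the conditional laws of the $\xi_t$ given $\mathcal H_{t-1}$ are all $\mathcal H_0$-measurable, the logarithm in $\Lambda$ can be replaced by its square root.*

The second case covers independent data. It also covers data that are independent given a latent process, by placing that process in $\mathcal H_0$.

*Proof.* Let $P_t$ be the conditional law of $\xi_t$ given $\mathcal H_{t-1}$. Only the law of $V=(P_t,\xi_t)_{t\le n}$ matters, and we generate it as follows. Given the past of $V$, draw $P_t$, and then draw independent $\xi_t^+,\xi_t^-$ from $P_t$. Toss a fair sign $\epsilon_t$ and put $\xi_t=\xi_t^{\epsilon_t}$. All draws other than the signs use a seed independent of $\epsilon$.

Given $V$, the discarded point at time $t$ has law $P_t$. Given the seed, $\xi_t^\pm$ are functions of $\epsilon_{<t}$. In the second case of the theorem we first condition on $\mathcal H_0$, and these functions are then constant.

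Fix $\phi(y)=\pm|y|^2/2$ and set
$$Z=\max_f\sum_t\big(\phi(f(\xi_t))-P_t(\phi\circ f)\big).$$
Let $f$ be a maximizer chosen as a function of $V$, and put $Y_t^\pm=f(\xi_t^\pm)$. Suppose $z\ge0$ and $\mathbb P(Z>z)\ge e^{-u}$. Writing $\tilde{\mathbb E}$ for expectation conditional on $Z>z$, we have
$$z\le\tilde{\mathbb E}Z=\tilde{\mathbb E}\sum_t\epsilon_t\big(\phi(Y_t^+)-\phi(Y_t^-)\big).$$

Let $\beta_t=\tilde{\mathbb E}[\epsilon_t\mid\text{seed},\epsilon_{<t}]$. The conditioned law has relative entropy at most $u$ with respect to the original law. By the chain rule and Pinsker's inequality, $\sum_t\tilde{\mathbb E}\beta_t^2\le2u$.

Split $\epsilon_t=(\epsilon_t-\beta_t)+\beta_t$. For the first part, condition on the seed and apply Theorem 1(a) to $(\phi,Y^+)$ and $(-\phi,Y^-)$, with $r=\max(\sigma,\|Y^\pm\|_2)$. For the second part, use Cauchy–Schwarz and $|\phi(Y_t^\pm)|\le b|Y_t^\pm|$. Jensen's inequality then gives
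$$\tilde{\mathbb E}Z\le c\Lambda\Big(n\sigma^2+\sum_t\tilde{\mathbb E}\big(|Y_t^+|^2+|Y_t^-|^2\big)\Big)^{1/2}\le c\Lambda\big(3n\sigma^2+2\tilde{\mathbb E}Z\big)^{1/2}.$$
Hence $z\le c(\sigma\sqrt n\Lambda+\Lambda^2)$. A union bound over the two signs of $\phi$ completes the proof. ∎

The same argument applies with Theorem 1(c). If $|\phi|\le r^2$ and $\nabla\phi$ is 1-Lipschitz, then with probability at least $1-e^{-u}$,
$$\max_f\sum_t\big(\phi(f(\xi_t))-\mathbb E_{t-1}\phi(f(\xi_t))\big)\le c\sqrt n\,(r\tau+r^2\sqrt u). \tag{5}$$

## 4 Implications of the Main Results

Let $X$ have adapted rows $\xi_t\in\mathcal X\subset\mathbb R^p$, and take $\mathcal F=\{\langle\cdot,\theta\rangle:\theta\in\Theta\}$. Call the design *normalized* if $\mathbb E_{t-1}\langle\xi_t,\theta\rangle^2=1$ for all $t$ and all $\theta\in\Theta$. Conditionally isotropic rows are normalized on every set of unit vectors.

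### 4.1 RIP with Adaptively Generated Rows

Theorem 2 with $\sigma=1$ gives the following.

**Corollary 1 (RIP).** *Let the design be normalized and let $0<\eta<1$. If*
$$n\ge c\,\eta^{-2}\big(\tau^2\log^2(eb)+b^2u\big),$$
*then $\big|\frac1n\|X\theta\|_2^2-1\big|\le\eta$ for all $\theta\in\Theta$, with probability at least $1-2e^{-u}$. For independent rows, $\log^2(eb)$ can be replaced by $\log(eb)$.*

**Sparse vectors.** Let $\mathcal X=[-1,1]^p$ and let $\Theta$ be the unit $s$-sparse vectors, so that $b=\sqrt s$. Each coordinate of $v=n^{-1/2}\sum_tg_tx_t$ satisfies $\mathbb Ee^{v_i^2/4}\le\sqrt2$. Jensen's inequality over the $s$ largest coordinates gives $\tau^2\le cs\log(ep/s)$. Thus
$$n\ge c\,\eta^{-2}s\log(ep/s)\log^2(es)$$
rows suffice, even if an adversary picks a new isotropic distribution on $\mathcal X$ after seeing each row. For independent rows, one recovers the count of [6] with distortion factor $\eta^{-2}$.

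### 4.2 The Extra Logarithm Is Necessary

For independent rows, one logarithm is needed by the coupon collector problem. Take rows uniform on $\{\sqrt p\,e_i\}$ and $\Theta=\{e_i\}$, so that $\tau^2\le p=b^2$. For dependent rows, both logarithms are needed.

**Theorem 3.** *Let $J$ be large, $Q=2^J$ and $D=Q^4$. There are a set $\Theta$ of unit vectors and a set $\mathcal X$ of rows with $b=Q^{3/2}$, and with $\tau^2\le cD$ for every $n$. For each multiple $n$ of $J$, some normalized adaptive design satisfies the following with probability at least $1-1/Q$.*

*(i) If $n\le\frac14DJ\log Q$, then $X\theta=0$ for some $\theta\in\Theta$.*

*(ii) If $n\ge DJ\log Q$, then $\|X\theta\|_2^2\le n-\sqrt{nDJ\log Q/18}$ for some $\theta\in\Theta$.*

The proof is in Appendix B. Since $J\log Q$ has order $\log^2b$, part (ii) matches the complexity term $\sqrt n\,\tau\log(e+b)$ of Theorem 2. On these same sets, every normalized independent design is a near isometry at $n=cD\log b$. The adaptive design has a kernel vector up to order $D\log^2b$.

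### 4.3 Bounds without Logarithms

Theorem 2 with $\sigma=b$ has no logarithmic factor. Two further cases are useful.

**Corollary 2 (Restricted eigenvalue).** *Let the design be normalized, with $\mathbb E_{t-1}\langle\xi_t,\theta\rangle^4\le\kappa$ on $\Theta$. If $n\ge c(\kappa\tau^2+\kappa^2u)$, then $\min_{\theta\in\Theta}\|X\theta\|_2^2\ge n/2$ with probability at least $1-e^{-u}$.*

*Proof.* The function $\phi(y)=\kappa(1-e^{-y^2/(2\kappa)})$ has $|\phi''|\le1$ and satisfies $y^2\ge2\phi(y)\ge y^2-y^4/(4\kappa)$. Apply (5) to $-\phi$ with $r^2=\kappa$. ∎

**Corollary 3 (Sequential contraction).** *Let $\mathcal F$ be any class with values in $[-b,b]$, and let $\phi'$ be $H$-Lipschitz. Then*
$$R_n(\phi\circ\mathcal F)\le c\,(|\phi'(0)|+Hb)\,R_n(\mathcal F).$$

*Proof.* Subtract the tangent line at zero, which contributes $|\phi'(0)|R_n(\mathcal F)$. Apply Theorem 1(a) with $r=b$ to the rest, and then Proposition 1. ∎

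## 5 Conclusions

Measured against the sequential complexity of the linear class, arbitrary dependence costs nothing for quadratic forms at the scale of their uniform bound. It also costs nothing for restricted eigenvalues under four moments. For restricted isometry under second moments, it costs exactly one logarithm in the worst case.

Two limitations remain. The complexity $\tau$ is a worst case over admissible rows, so our bounds complement those for sub-Gaussian designs and do not replace them. Also, the design in Theorem 3 is normalized on $\Theta$ but is not isotropic on the whole space. We do not know whether the second logarithm is needed in the special case of sparse vectors and bounded isotropic rows.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[2] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

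[3] A. Banerjee, Q. Gu, V. Sivakumar, Z. S. Wu. Random quadratic forms with dependence: Applications to restricted isometry and beyond. arXiv:1910.04930, 2019.

[4] P. Bartlett, P. Long, R. Williamson. Fat-shattering and the learnability of real-valued functions. J. Comput. Syst. Sci., 1996.

[5] A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.

[6] W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[7] D. Dubhashi, D. Ranjan. Balls and bins: A study in negative dependence. Random Struct. Algorithms, 1998.

[8] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. Rev. Mat. Iberoam., 2008.

[9] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

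[10] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.

[11] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math., 2014.

[12] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.

[14] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

## Appendix A: Prediction for Stochastic Processes

### A.1 A Forecaster with Noisy Feedback

A *request* is a pair $(x,w)$, with $x\in\mathcal X$ and $w$ a positive integer. A forecaster answers it with $\hat y\in\mathbb R^d$. We may then discard the request, or make an *update*. In an update, we choose $|v|\le1$ and show the forecaster only $v+g$, where $g$ is a fresh standard Gaussian vector.

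**Lemma 3.** *There is a deterministic forecaster with $|\hat y|\le b$ and the following property. For every $f\in\mathcal F$ and every adaptively chosen sequence of updates with bounded length and weights,*
$$\mathbb E\sum_iw_i\langle v_i,f(x_i)-\hat y_i\rangle\le3G_n\Big(1+\frac1n\mathbb E\sum_iw_i^2\Big).$$

*Proof.* Write $[v,x]$ for the function $f\mapsto\langle v,f(x)\rangle$. For $h:\mathcal F\to\mathbb R$, define
$$U_0(h)=\max_fh(f),\qquad U_k(h)=\max_x\mathbb E\,U_{k-1}(h+[g,x]).$$
Each $U_k$ is convex and 1-Lipschitz in the sup norm. Also $U_k(h)\ge h(f)$ and $U_n(0)=G_n$. Splitting the horizon, and repeating an input $w^2$ times, give respectively
$$U_{k+n}(h)\le U_k(h)+G_n,\qquad \mathbb E\,U_k(h+[wg,x])\le U_{k+w^2}(h). \tag{6}$$

After $i$ updates, put
$$T_i=\sum_{l\le i}w_l^2,\qquad B_i=\lceil T_i/n\rceil,\qquad k_i=nB_i-T_i,\qquad h_i=\sum_{l\le i}\big[\tfrac{w_l}3(v_l+g_l),x_l\big].$$
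The answer to the request $(x_i,w_i)$ is $\hat y_i=\frac3{w_i}\nabla\Psi(0)$, where
$$\Psi(v)=\mathbb E_g\,U_{k_i}\big(h_{i-1}+[\tfrac{w_i}3(v+g),x_i]\big).$$
The function $\Psi$ is smooth, convex and $(w_ib/3)$-Lipschitz, so $|\hat y_i|\le b$. For $|v|\le1$, convexity gives
$$\Psi(v)-\langle\nabla\Psi(0),v\rangle\le\Psi(v)+\Psi(-v)-\Psi(0)\le\frac{\Psi(2v)+\Psi(-2v)}2\le\mathbb E\Psi(\sqrt8\,g').$$
The last step is the standard Gaussian–Rademacher comparison [12]: condition on the sign of $\langle g',v\rangle$ and use $\sqrt{16/\pi}>2$.

Since $(\sqrt8g'+g)/3$ is standard Gaussian, (6) bounds the right side by $U_{k_{i-1}}(h_{i-1})+(B_i-B_{i-1})G_n$. Hence
$$\Pi_i=U_{k_i}(h_i)-h_i(f)-B_iG_n$$
has conditional drift at most $\frac{w_i}3\langle v_i,\hat y_i-f(x_i)\rangle$. Finally, $\Pi_0=0$ and $\Pi_i\ge-(1+T_i/n)G_n$. Optional stopping completes the proof. ∎

By conditioning, $f$ may be random, provided it is independent of the Gaussian noise.

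### A.2 Proof of Lemma 2

Rescale so that $\|a\|_2=1/2$. At time $t$, make an update with $w_t=1+\lfloor2|a_t|\rfloor$ and $v_t=\zeta_ta_t/w_t$. Then $\mathbb E\sum_tw_t^2\le4n$.

The answer $\hat y_t$ depends only on the past and on independent noise, so $\mathbb E\,\zeta_t\langle a_t,\hat y_t\rangle=0$. Lemma 3 bounds the sum by $15G_n$. ∎

### A.3 Proof of Lemma 1

Put $K_j=\max(1,\delta_j/r)^8$. *Pass $j$* visits $t=1,\dots,n$ in order and spends $M$ rounds at each $t$. In a round, we request $(x_t,2^j)$, receive $\hat y$, and set $z=|Y_t-\hat y|/\delta_j$. With probability
$$\alpha=\frac{K_j\tau^2}{nM\delta_j^2}\,z^3\,\mathbf 1\{z>1\},$$
we update with $v=(Y_t-\hat y)/|Y_t-\hat y|$. Choose $M$ so large that $\alpha$ and $\alpha_0=\tau^2/(K_jnM\delta_j^2)$ are always at most $1/2$.

The record $W_j$ lists the rounds with updates and the vectors $v+g$. Let $\mu^j_t$ be the average of the $M$ answers at $t$.

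In general, each pass uses a new forecaster. Its answers at $t$ are then determined by $W_j$ and $x_1,\dots,x_t$. In a fixed model, one forecaster runs through the passes $J-1,\dots,0$, and its answers in pass $j$ are determined by $W_j,\dots,W_{J-1}$. In both cases $\mu^j_t$ is $\mathcal G^j_{t-1}$-measurable.

Let $\Gamma_j=\mathbb E\sum\alpha z$, summed over the rounds of pass $j$. This dominates the expected number of updates. Lemma 3, applied conditionally on $\epsilon$, gives
$$2^j\delta_j\Gamma_j\le3G_n+\frac{3G_n}n4^j\Gamma_j=3G_n+\tfrac122^j\delta_j\Gamma_j .$$
Thus $\delta_j^2\Gamma_j\le36\tau^2$. With one shared forecaster, the same computation gives $\sum_j\delta_j^2\Gamma_j\le36\tau^2$.

By the definition of $\alpha$, the average of $\mathbb Ez^4\mathbf 1\{z>1\}$ over the rounds is at most $36/K_j$. Jensen's inequality gives $\|e^j\|_4\le3\delta_jK_j^{-1/4}=3\lambda_j$. This proves (i).

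For (ii), bound $I_j$ by the expected relative entropy of the conditional law of $W_j$ from a reference law. Under the reference law, updates occur independently with probability $\alpha_0$ and show pure Gaussian noise. One round contributes at most
$$\alpha\log(\alpha/\alpha_0)+2\alpha_0+\alpha/2\le\alpha z\,(3+2\log K_j)+2\alpha_0 .$$
Therefore
$$I_j\le\Gamma_j(3+2\log K_j)+\frac{2\tau^2}{K_j\delta_j^2}.$$
Parts (ii) and (iii) follow with $\pi_j=\delta_j^2\Gamma_j/\tau^2+1/K_j$. ∎

## Appendix B: Proof of Theorem 3

The construction chains $J$ coupon collector problems. An adaptive design can exploit all of them in turn. A linear process can exploit only a few, because success at an early stage reveals the solutions of the later ones. Notation in this appendix is local.

### B.1 The Class

For $j=1,\dots,J$, stage $j$ has $m_j=2^{-j}Q^2$ groups. Each group has $N_j=2^jQ^2$ positions, indexed by $[Q]\times[2^jQ]$. Thus each stage has $m_jN_j=D$ cells.

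A parameter $\omega=(T_1,\dots,T_J)$ consists of tables $T_j:[m_j]\times[Q]\to[2^jQ]$. It selects one position $p_{j,i}$ in each group, by the backward recursion
$$\kappa_j=H_j(p_{j+1},\dots,p_J)\in[Q]^{m_j},\qquad p_{j,i}=\big(\kappa_{j,i},\,T_j(i,\kappa_{j,i})\big).$$
The maps $H_j$ are chosen below, with $H_J$ constant.

An input is $x=(j,y,i,p)$, where $(i,p)$ is a cell of stage $j$. The *password* $y$ is a possible value of $T_{<j}$. Define
$$f_\omega(x)=\sqrt{N_j}\,\mathbf 1\{y=T_{<j},\ p=p_{j,i}\}+\mathbf 1\{y\ne T_{<j}\}. \tag{7}$$
Identify $x$ with the row $(f_\omega(x))_\omega$, and let $\Theta$ be the standard basis. Then $b=\sqrt{N_J}=Q^{3/2}$.

For $j<l$, any $y=T_{<l}$ and $z=(p_l,\dots,p_J)$ determine $\kappa_j=\kappa_j(y,z)$. Call a triple $(k,j,l)$ *admissible* if $1\le k\le\lceil\log_2J\rceil$ and $j+2k+5\le l\le J$. For large $J$, all the numbers $4^{-k}m_j$ are positive integers.

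**Lemma 4.** *The maps $H_j$ can be chosen with the following property. Take an admissible triple, a value $y$ of $T_{<l}$, and a set $B\subset[m_j]\times[Q]$ with $|B|\le16\cdot4^km_j$. Then fewer than $Q^4$ tuples $z$ have $(i,\kappa_{j,i}(y,z))\in B$ for at least $4^{-k}m_j$ indices $i$.*

*Proof.* Choose all values of all the maps independently and uniformly. Fix the triple, $y$ and $B$, and condition on $H_{j+1},\dots,H_J$. Distinct tuples $z$ give distinct arguments of $H_j$, so the words $\kappa_j(y,z)$ are independent and uniform.

Put $a=4^{-k}m_j$. A given $z$ qualifies with probability at most
$$\binom{|B|}aQ^{-a}\le(16e\cdot16^k/Q)^a\le Q^{-a/2}.$$
There are at most $Q^{6m_l}\le Q^{a/4}$ tuples $z$. So the probability that $Q^4$ of them qualify is at most $Q^{-Q^4/4}$. There are at most $J^3Q^{3Q^3}$ choices of the triple, $y$ and $B$. A union bound finishes the proof. ∎

### B.2 The Adaptive Design

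Spend $n/J$ rows on each stage, in order. In stage $j$, use the tables already chosen as the password, and draw cells independently and uniformly. By (7), $\mathbb E_{t-1}f_\omega(\xi_t)^2=1$ for every $\omega$.

At the end of the stage, let $T_j(i,\kappa)$ select a least visited cell in the block $\{(i,(\kappa,s)):s\in[2^jQ]\}$. For the resulting $\omega$, every password is correct, and every selected cell is least visited in its block.

Each cell count is binomial with mean $\lambda=n/(JD)$. Suppose that a count is at most $a$ with probability at least $Q^{-1/2}$. Multinomial counts are negatively associated [7]. Hence all counts in a given block exceed $a$ with probability at most $(1-Q^{-1/2})^Q\le e^{-\sqrt Q}$. There are at most $Q^3$ blocks, so with probability at least $1-1/Q$,
$$\sum_tf_\omega(\xi_t)^2\le JDa .$$

For (i), take $a=0$. This is allowed because $(1-1/D)^{n/J}\ge e^{-2\lambda}\ge Q^{-1/2}$.

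For (ii), use the reverse Chernoff bound of [10]. A binomial variable with mean $\lambda$ and success probability at most $1/2$ is at most $(1-\eta)\lambda$ with probability at least $e^{-9\eta^2\lambda}$, provided $\eta\le1/2$ and $\eta^2\lambda\ge3$. Take $\eta^2=\log Q/(18\lambda)$ and $a=(1-\eta)\lambda$.

### B.3 The Linear Complexity

By Proposition 1, it remains to show $R_n(\mathcal F)\le c\sqrt{nD}$. Fix predictable inputs and fair signs.

The second term of (7) contributes at most $\sqrt{Jn}$. To see this, write it as $1-\mathbf 1\{y=T_{<j}\}$, group the signs by $(j,y)$, and apply Cauchy–Schwarz to the $J$ groups that match $\omega$.

For the first term, let $\mathcal A_j(\omega)$ be the set of $m_j$ inputs of stage $j$ at which it is nonzero. Put
$$S_x(t)=\sum_{s\le t}\epsilon_s\mathbf 1\{x_s=x\},\qquad M_j(\omega,t)=m_j^{-1/2}\sum_{x\in\mathcal A_j(\omega)}S_x(t).$$
The first term contributes at most $\sqrt D\,V$, where $V$ is the supremum of $\mathbb E\max_\omega\sum_j|M_j(\omega,n)|$ over predictable inputs. We show that $V\le c\sqrt n$.

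**Stopping.** Let $S_x^*(t)=\max_{s\le t}|S_x(s)|$. Doob's inequality gives $\mathbb E\sum_xS_x^*(n)^2\le4n$. Let $t^*$ be the first time the Euclidean norm of $S^*$ exceeds $3\sqrt n$, or $n$ if there is no such time.

Then $|S^*(t^*)|\le4\sqrt n$ and $\mathbb P(t^*<n)\le4/9$. The steps after $t^*$ contribute at most $\frac49V$, which can be absorbed. From now on, all times are at most $t^*$.

**Heavy inputs.** Fix an admissible triple $(k,j,l)$. Call an input of stage $i$ *heavy* once $S_x^*\ge2^{-k}\sqrt{n/m_i}$. Stage $i$ has at most $16\cdot4^km_i$ heavy inputs.

Suppose $\mathcal A_i(\omega)$ contains at most $4^{-k}m_i$ heavy inputs at time $t$. Applying Cauchy–Schwarz to those inputs, and the threshold to the others, gives
$$|M_i(\omega,t)|\le5\cdot2^{-k}\sqrt n. \tag{8}$$

**Listing.** The label $(y,z)=(T_{<l},(p_l,\dots,p_J))$ of $\omega$ determines both $\mathcal A_j(\omega)$ and $\mathcal A_l(\omega)$. *List* this label at the first time that both of the following hold:

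- some input of stage $l$ with password $y$ is heavy;
- at least $4^{-k}m_j$ inputs of $\mathcal A_j(\omega)$ are heavy.

At most $Q^3$ passwords ever meet the first condition. Apply Lemma 4 to the set of pairs $(i,\kappa)$ occurring in heavy inputs of stage $j$ at time $t^*$. It shows that at most $Q^7$ labels are ever listed.

Only one input changes at each step. So when a label is listed, one of the two conditions has just become true, and (8) holds at that time for $i=j$ or for $i=l$. If the label is never listed, the same alternative holds at $t^*$.

Number the labels in the order of listing. Their listing times are stopping times. After listing, $M_j$ and $M_l$ evolve as martingales with increments at most $Q^{-1/2}$. Over all admissible triples, this gives at most $Q^8$ martingales. Let $Z$ be the largest absolute change of any of them between listing and $t^*$. The Azuma–Hoeffding bound gives
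$$\mathbb EZ\le\sqrt{2(n/Q)\log(2Q^8)}\le\sqrt n/J .$$

**Summation.** We have shown that, for every $\omega$ and every admissible triple,
$$\min\big(|M_j(\omega,t^*)|,|M_l(\omega,t^*)|\big)\le5\cdot2^{-k}\sqrt n+Z .$$
Put $h_j=(|M_j(\omega,t^*)|-Z)_+/(5\sqrt n)$, which is at most $1$. For each $1\le k\le\lceil\log_2J\rceil$, at most $2k+5$ stages have $h_j>2^{-k}$. Therefore
$$\sum_jh_j\le1+\sum_{k\ge1}2^{1-k}(2k+5)=19 .$$
It follows that $V\le96\sqrt n+\frac49V$, so $V\le c\sqrt n$. ∎
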